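# A short proof of the concentration and oracle inequalities for Poisson intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of P. Reynaud-Bouret's concentration inequality for suprema of centered Poisson integrals, and of the oracle inequality for penalized projection estimators which rests on it. The argument compares the log-Laplace transform of a maximum with the expectation of a corrected maximum. For one summand the comparison is a variance computation, and it passes to sums by Jensen's inequality. No entropy inequality, differential inequality or contraction principle is used. The hypotheses are the original ones and the concentration constants are smaller.

*Mathematics Subject Classification:* 60E15, 60G55, 62G05

*Key words or phrases:* Poisson process – Concentration inequalities – Model selection – Oracle inequality

## 1. Introduction

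Suppose that a Poisson process $N$ is observed on a measurable space $\mathbb X$, and that its mean measure $\nu$ is finite and has an unknown density $s$, the intensity, with respect to a finite measure $\mu$. Following the work of L. Birgé and P. Massart [4] on densities, P. Reynaud-Bouret [15] estimated $s$ by choosing among projection estimators with a penalized criterion. Her main statistical result [15, Theorem 1] is an oracle inequality for this choice. Its difficulty lies in her main probabilistic result [15, Theorem 4 and Corollary 2], a Poisson counterpart of M. Talagrand's inequality [18]. We prove both from first principles.

Let us fix the notation. We write $dN$ for the counting measure of the points and $N_{\mathbb X}$ for their number. Only two basic facts about $N$ are needed [8]:

- $N_{\mathbb X}$ is Poisson with mean $\nu(\mathbb X)$ and, given $N_{\mathbb X}=k$, the points form a $k$-sample from $\nu/\nu(\mathbb X)$;
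- for bounded $f$, the variable $\int f\,dN$ has mean $\int f\,d\nu$ and variance $\int f^2d\nu$.

Put $T=\mu(\mathbb X)$, $\|f\|^2=\int f^2d\mu/T$ and
$$\gamma(f)=\|f\|^2-\frac2T\int f\,dN .$$
Let $\{S_m,\ m\in\mathcal M\}$ be finite dimensional subspaces of $\mathbb L^2(\mu/T)$. We denote by $s_m$ the orthogonal projection of $s$ on $S_m$ and by $\hat s_m$ the minimizer of $\gamma$ on $S_m$. Given a possibly random function $\mathrm{pen}:\mathcal M\to\mathbb R_+$, the **penalized projection estimator** is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes $\gamma(\hat s_m)+\mathrm{pen}(m)$.

The error $\|\hat s_m-s_m\|$ is a variable of the form
$$Z=\sup_{a\in A}\int\psi_a\,(dN-d\nu),\qquad |\psi_a|\le b .$$
Two variance terms are attached to such a supremum:
$$v_0=\sup_{a\in A}\int\psi_a^2\,d\nu,\qquad v_1=\mathbb E\sup_{a\in A}\int\psi_a^2\,dN. \tag{1.1}$$
Theorem 4 of [15] asserts that for all $u>0$,
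$$\mathbb P\Big(Z\ge \mathbb EZ+\sqrt{2(v_0+v_1)u}+\tfrac54bu\Big)\le e^{-u}. \tag{1.2}$$
The proof follows the entropy method of M. Ledoux [11] and P. Massart [13]. Tensorization of entropy gives an inequality in which $e^{\lambda Z}$ is multiplied by the random variance $\sup_a\int\psi_a^2dN$. The two factors are decoupled, the random variance is controlled by a second concentration theorem, and a differential inequality is integrated. To remove $v_1$, as the applications require, symmetrization and the contraction principle are then invoked.

For i.i.d. samples, E. Rio [16] and O. Bousquet [7] refined the entropy method to reach the variance factor $v_0+2b\,\mathbb EZ$ directly. T. Klein and E. Rio [9] treated non-identically distributed summands, and M. Kroll [10] carried their proof over to Poisson processes. A streamlined account of the method is in [12]. On the Poisson space one may also start from L. Wu's modified logarithmic Sobolev inequality [20], as in [1, 2]. Each of these routes needs a functional inequality, followed by an argument which extracts tails or moments from it.

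We prove instead an inequality of the form
$$\log\mathbb E\exp\max_a\lambda S_a\ \le\ \mathbb E\max_a\big(\lambda S_a+\text{a variance correction depending on }a\big), \tag{1.3}$$
where $(S_a)$ is a sum of independent vectors. The random variance stands under an ordinary expectation, so it needs neither decoupling nor a concentration theorem of its own. Two choices of the correction give the two variance factors $v_0+v_1$ and $v_0+2b\,\mathbb EZ$.

The ingredients have precedents. For Gaussian processes, a comparison like (1.3) is R.A. Vitale's bound on the Wills functional [19]. Our induction step is the usual tensorization of infimum-convolution inequalities, which goes back to B. Maurey [14], in the dual form of S.G. Bobkov and F. Götze [5]. The closest work in method is that of P.-M. Samson [17], who derived deviation bounds for suprema of sums from infimum-convolution inequalities. Here the induction runs on shifted maxima themselves, so that no cost function or infimum-convolution operator is needed. Its first step reduces to G. Bennett's elementary estimate [3] and two variance bounds. One is the standard computation with an independent copy (see [6]). The other is a one-summand refinement of the bound $\operatorname{Var}Z\le v_0+2b\,\mathbb EZ$ known from [7, 9, 16].

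Section 2 states the oracle inequality and Section 3 the concentration inequalities. Section 4 contains the proofs.

## 2. Model selection for a polynomial collection

Let $D_m$ be the dimension of $S_m$ and $(\varphi_{m,j})_{j\le D_m}$ an orthonormal basis. We set
$$\Phi_m=\sum_j\varphi_{m,j}^2,\qquad \hat V_m=\frac1T\int\Phi_m\,dN,\qquad \mathbb D_m=\sup_{f\in S_m,\ \|f\|\le1}\|f\|_\infty^2 .$$
By the Cauchy–Schwarz inequality and its equality case, $\mathbb D_m=\|\Phi_m\|_\infty$. Integrating $\Phi_m$ gives $D_m\le\mathbb D_m$.

**Theorem 1.** *Let $M=\|s\|_\infty$ be finite and $\rho=\int s\,d\mu/T$ be positive. Assume that*

1. *for some constants $\Gamma,R\ge0$ and every integer $D$, at most $\Gamma D^R$ models have dimension $D$;*
2. *$\mathbb D_m\le T$ for all $m$.*

*Let $c>1$, and suppose that one of the following conditions holds for all $m$:*

*(a) $\mathrm{pen}(m)\ge cN_{\mathbb X}\mathbb D_m/T^2$;*

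*(b) $\mathrm{pen}(m)\ge c\hat V_m/T$ and $\mathbb E\hat V_m\ge\beta\,\mathbb D_m$, for a constant $\beta>0$;*

*(c) $\mathrm{pen}(m)\ge c\big(\hat V_m+\alpha N_{\mathbb X}\mathbb D_m/T\big)/T$, for a constant $\alpha>0$.*

*Then*
$$\mathbb E\|s-\tilde s\|^2\le\frac{8c}{c-1}\,\inf_{m\in\mathcal M}\Big\{\|s-s_m\|^2+\mathbb E\,\mathrm{pen}(m)\Big\}+\frac{C'}{T},$$
*where $C'$ is a positive continuous function of $c,\Gamma,R,M,\rho$, and also of $\beta$ in case (b) and of $\alpha$ in case (c).*

*Remarks.* This is Theorem 1 of [15], with an explicit leading constant which does not depend on $\alpha$. The boundedness of $s$ is implicit in the original statement, whose remainder is a function of $\|s\|_\infty$. The two assumptions make $\mathcal M$ finite, so $\hat m$ exists.

## 3. Concentration inequalities

For $b,\lambda>0$ we write
$$g_b(\lambda)=\frac{e^{\lambda b}-1-\lambda b}{b^2}.$$

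### 3.1. A comparison between maxima

In this subsection $A$ is finite, and all random vectors are bounded and take values in $\mathbb R^A$.

**Definition 1.** *We write $U\prec U^*$ if, for every $z\in\mathbb R^A$,*
$$\log\mathbb E\exp\max_a(z_a+U_a)\le\mathbb E\max_a(z_a+U^*_a).$$

**Lemma 1.** *Let $\xi$ be a centered vector with $\xi_a\le b$ for all $a$. Let $r$ be either of the functions $r(x)=x^2$ and $r(x)=2bx$, and put $W_a=\mathbb E\xi_a^2+r(\xi_a)$. Then for all $\lambda>0$,*
$$\lambda\xi\ \prec\ \lambda\xi+g_b(\lambda)W .$$

Because the shift $z$ is arbitrary, such comparisons can be added.

**Lemma 2.** *If the pairs $(U_1,U_1^*)$ and $(U_2,U_2^*)$ are independent, $U_1\prec U_1^*$ and $U_2\prec U_2^*$, then $U_1+U_2\prec U_1^*+U_2^*$.*

**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors with $\xi_{i,a}\le b$, and let $Z=\max_a\sum_i\xi_{i,a}$. Then for all $\lambda>0$,*
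$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le g_b(\lambda)\Big[\max_a\sum_i\mathbb E\xi_{i,a}^2+\min\Big(\mathbb E\max_a\sum_i\xi_{i,a}^2,\ 2b\,\mathbb EZ\Big)\Big].$$

*Proof.* Apply Lemma 1 to each $\xi_i$ with the same $r$, add the comparisons by Lemma 2, and take $z=0$:
$$\log\mathbb Ee^{\lambda Z}\le\mathbb E\max_a\Big[\lambda\sum_i\xi_{i,a}+g_b(\lambda)\sum_i\mathbb E\xi_{i,a}^2+g_b(\lambda)\sum_ir(\xi_{i,a})\Big].$$
Now maximize the three terms separately. The two choices of $r$ give the two terms of the minimum. □

*Remark.* The bound with $2b\,\mathbb EZ$ is Bousquet's inequality [7], without the assumption that the summands have the same law. In that generality, and for $b=1$, Theorem 1.1 of [9] has the larger function $\frac\lambda2\big(\exp((e^{2\lambda}-1)/2)-1\big)$ in place of $g_1(\lambda)$.

### 3.2. Suprema of centered Poisson integrals

**Theorem 2.** *Let $N$ be a Poisson process with finite mean measure $\nu$, and let $\{\psi_a,\ a\in A\}$ be a countable family of measurable functions with values in $[-b,b]$, where $b>0$. Let*
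$$Z=\sup_{a\in A}\int\psi_a\,(dN-d\nu)\qquad\text{or}\qquad Z=\sup_{a\in A}\Big|\int\psi_a\,(dN-d\nu)\Big| ,$$
*and put $w=v_0+\min(v_1,\,2b\,\mathbb EZ)$, with $v_0,v_1$ as in (1.1). Then for all positive $\lambda$ and $u$,*
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le w\,g_b(\lambda), \tag{3.1}$$
$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2wu}+\tfrac13bu\Big)\le e^{-u}. \tag{3.2}$$

Since $w\le v_0+v_1$, this contains (1.2), with $1/3$ in place of $5/4$. For a single function and no absolute value, $\mathbb EZ=0$ and $w=v_0$, so (3.2) is Bernstein's inequality.

**Corollary 1.** *Under the same assumptions, for all positive $\varepsilon$ and $u$,*
$$\mathbb P\Big(Z\ge(1+\varepsilon)\mathbb EZ+\sqrt{2v_0u}+\big(\tfrac13+\tfrac1\varepsilon\big)bu\Big)\le e^{-u}.$$

*Proof.* We have $\sqrt{2wu}\le\sqrt{2v_0u}+2\sqrt{bu\,\mathbb EZ}$. It remains to use
$$2\sqrt{xy}\le\varepsilon x+y/\varepsilon\qquad(x,y\ge0) \tag{3.3}$$
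with $x=\mathbb EZ$ and $y=bu$. □

This is Corollary 2 of [15], with its constants $\kappa=6$ and $\kappa(\varepsilon)=1.25+32/\varepsilon$ lowered to $1$ and $1/3+1/\varepsilon$. We do not revisit the results of [15, Section 2.2] on larger collections of models. They use concentration of suprema only through this corollary.

## 4. Proofs

### 4.1. Concentration results

#### 4.1.1. Proof of Lemma 1

We write the shift in Definition 1 as $\lambda z$. Put $\sigma_a^2=\mathbb E\xi_a^2$ and $Y=\max_a(z_a+\xi_a)$, and let $\hat a$ be the first index attaining this maximum.

Since $\xi$ is centered, $\mathbb EY\ge\max_az_a$. Hence
$$Y-\mathbb EY\le b. \tag{4.1}$$
The function $(e^x-1-x)/x^2=\int_0^1(1-t)e^{tx}dt$ is increasing, so $e^{\lambda y}\le1+\lambda y+g_b(\lambda)y^2$ for $y\le b$. Taking $y=Y-\mathbb EY$ and using $\log(1+x)\le x$, we get
$$\log\mathbb Ee^{\lambda Y}\le\lambda\,\mathbb EY+g_b(\lambda)\operatorname{Var}Y .$$
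It suffices to prove that
$$\operatorname{Var}Y\le\mathbb EW_{\hat a}. \tag{4.2}$$
Indeed, this gives $\log\mathbb Ee^{\lambda Y}\le\mathbb E\big[\lambda z_{\hat a}+\lambda\xi_{\hat a}+g_b(\lambda)W_{\hat a}\big]$, and the value at $\hat a$ is at most the maximum over $a$.

*Case $r(x)=x^2$.* Let $(\xi',Y')$ be an independent copy of $(\xi,Y)$. As $Y'\ge z_{\hat a}+\xi'_{\hat a}$, we have $Y-Y'\le\xi_{\hat a}-\xi'_{\hat a}$. Therefore
$$\operatorname{Var}Y=\mathbb E(Y-Y')_+^2\le\mathbb E(\xi_{\hat a}-\xi'_{\hat a})^2=\mathbb E\big[\xi_{\hat a}^2+\sigma_{\hat a}^2\big],$$
where the last equality follows by conditioning on $\xi$.

*Case $r(x)=2bx$.* Fix $a\in A$. The variable $Y-z_a-\xi_a$ is nonnegative. The variable $Y-\mathbb EY+\xi_a$ is centered, and at most $2b$ by (4.1). Their covariance is $\operatorname{Var}Y-\sigma_a^2$, so
$$\operatorname{Var}Y-\sigma_a^2=\mathbb E\big[(Y-z_a-\xi_a)(Y-\mathbb EY+\xi_a)\big]\le2b\,(\mathbb EY-z_a).$$
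The two outer terms are deterministic and the inequality between them holds for every $a$. We may thus evaluate it at $a=\hat a$ and take expectations. Since $\mathbb EY-\mathbb Ez_{\hat a}=\mathbb E\xi_{\hat a}$, this gives (4.2). □

#### 4.1.2. Proof of Lemma 2

Let $\mathbb E_i$ denote integration over the $i$-th pair. If $F$ is a bounded function of both pairs and $G=\log\mathbb E_1e^F$, Jensen's inequality gives $\mathbb E_1e^{\mathbb E_2(F-G)}\le\mathbb E_2\mathbb E_1e^{F-G}=1$. That is,
$$\log\mathbb E_1e^{\mathbb E_2F}\le\mathbb E_2\log\mathbb E_1e^F. \tag{4.3}$$
We use in turn $U_2\prec U_2^*$ with the shift $z+U_1$, then (4.3), then $U_1\prec U_1^*$ with the shift $z+U_2^*$:
$$\begin{aligned}
\log\mathbb E_1\mathbb E_2\exp\max_a(z+U_1+U_2)_a
&\le\log\mathbb E_1\exp\mathbb E_2\max_a(z+U_1+U_2^*)_a\\
&\le\mathbb E_2\log\mathbb E_1\exp\max_a(z+U_1+U_2^*)_a\\
&\le\mathbb E_2\mathbb E_1\max_a(z+U_1^*+U_2^*)_a .\qquad\square
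\end{aligned}$$

#### 4.1.3. Proof of Theorem 2

Let $\tau=\nu(\mathbb X)$, which we may suppose positive. Adding the functions $-\psi_a$ to the family reduces the second form of $Z$ to the first. Since $|Z|\le b(N_{\mathbb X}+\tau)$ for every subfamily, dominated convergence reduces (3.1) to the case of finite $A$.

We use the binomial approximation of $N$. For $n>\tau$, take independent variables $X_1,\dots,X_n$ with law $\nu/\tau$ and $\eta_1,\dots,\eta_n$ with the Bernoulli law of mean $\tau/n$, and put $dN^n=\sum_i\eta_i\delta_{X_i}$. Given that they have $k$ points, $N^n$ and $N$ have the same law. Moreover the ratio
$$p_n(k)=\frac{\mathbb P(N^n_{\mathbb X}=k)}{\mathbb P(N_{\mathbb X}=k)}=e^\tau\,\frac{n(n-1)\cdots(n-k+1)}{n^k}\Big(1-\frac\tau n\Big)^{n-k}$$
lies in $[0,e^\tau]$ and tends to $1$ for each $k$. Hence, whenever $F(N)$ is integrable,
$$\mathbb EF(N^n)=\mathbb E\big[F(N)\,p_n(N_{\mathbb X})\big]\longrightarrow\mathbb EF(N). \tag{4.4}$$

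The vectors defined by $\xi_{i,a}=\eta_i\psi_a(X_i)-\frac1n\int\psi_a\,d\nu$ are independent, centered and bounded by $b_n=b(1+\tau/n)$. They satisfy
$$\sum_i\xi_{i,a}=\int\psi_a\,(dN^n-d\nu),\qquad\sum_i\mathbb E\xi_{i,a}^2\le v_0,$$
$$\sum_i\xi_{i,a}^2\le\int\psi_a^2\,dN^n+\frac{b^2\tau}{n}\big(2N^n_{\mathbb X}+\tau\big).$$
With $Z_n=\max_a\int\psi_a\,(dN^n-d\nu)$, Proposition 1 therefore gives
$$\log\mathbb Ee^{\lambda Z_n}-\lambda\,\mathbb EZ_n\le g_{b_n}(\lambda)\Big[v_0+\min\Big(\mathbb E\max_a\int\psi_a^2\,dN^n+\frac{3b^2\tau^2}n,\ 2b_n\mathbb EZ_n\Big)\Big].$$
Every expectation here converges by (4.4), and (3.1) follows.

By (3.1) and Markov's inequality,
$$\mathbb P\Big(Z-\mathbb EZ\ge\frac{u+w\,g_b(\lambda)}\lambda\Big)\le e^{-u}.$$
If $w=0$, take $\lambda=3/b$. Otherwise take $t=\sqrt{2u/w}$ and $\lambda=t/(1+bt/3)$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$,
$$g_b(\lambda)\le\frac{\lambda^2}{2(1-b\lambda/3)}=\frac{\lambda t}2 .$$
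The threshold is then at most $u/t+bu/3+wt/2=\sqrt{2wu}+bu/3$. This proves (3.2). □

### 4.2. Model selection: proof of Theorem 1

Almost surely $N$ has no point in a given $\mu$-null set, so we may assume that $0\le s\le M$ and $\Phi_m\le\mathbb D_m$ everywhere. We write
$$\bar N(f)=\frac1T\int f\,(dN-s\,d\mu),\qquad B_m=\|s-s_m\|^2,\qquad\chi_m=\|\hat s_m-s_m\| .$$
Let $\varepsilon=(c-1)/(8c)$. Then $\varepsilon<1/8$, and
$$(1+\varepsilon)^4+2\varepsilon\le1+7\varepsilon\le c(1-\varepsilon). \tag{4.5}$$

To treat the three penalties together, define a function $q_m$ and constants $L,\beta$ as follows:

- in case (a), $q_m=\mathbb D_m$, $L=1$ and $\beta=\rho$;
- in case (b), $q_m=\Phi_m$, $L=1$ and $\beta$ is the given constant;
- in case (c), $q_m=\Phi_m+\alpha\mathbb D_m$, $L=1+\alpha$ and $\beta=\alpha\rho$.

With $Q_m=\int q_ms\,d\mu/T$, we have in each case
$$\Phi_m\le q_m\le LT,\qquad Q_m\ge\beta\,\mathbb D_m\ge\beta D_m,\qquad T\,\mathrm{pen}(m)\ge c\big(Q_m+\bar N(q_m)\big). \tag{4.6}$$

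**1. Reduction to one model.** Since $\hat s_m-s_m=\sum_j\bar N(\varphi_{m,j})\varphi_{m,j}$, we have
$$\chi_m^2=\sum_j\bar N(\varphi_{m,j})^2=\bar N(\hat s_m-s_m),\qquad\chi_m=\sup_{f\in S_m,\ \|f\|\le1}\bar N(f).$$
Also $\|s-\hat s_m\|^2=B_m+\chi_m^2$ and $\gamma(f)-\gamma(s)=\|f-s\|^2-2\bar N(f-s)$. Thus $\hat m$ minimizes
$$\mathrm{crit}(m)=\gamma(\hat s_m)-\gamma(s)+\mathrm{pen}(m)=B_m-\chi_m^2-2\bar N(s_m-s)+\mathrm{pen}(m).$$
Put
$$\begin{aligned}\Delta_m&=T\big[\varepsilon\|s-\hat s_m\|^2-\mathrm{crit}(m)\big]\\&=T\big[(1+\varepsilon)\chi_m^2+2\bar N(s_m-s)-(1-\varepsilon)B_m-\mathrm{pen}(m)\big].\end{aligned}$$
For every $m$ we have $\varepsilon\|s-\tilde s\|^2\le\mathrm{crit}(m)+\Delta_{\hat m}/T$. As $\bar N(s_m-s)$ is centered, it follows that
$$\varepsilon\,\mathbb E\|s-\tilde s\|^2\le B_m+\mathbb E\,\mathrm{pen}(m)+\frac1T\sum_{m'\in\mathcal M}\mathbb E(\Delta_{m'})_+ . \tag{4.7}$$

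**2. Deviations of $\Delta_m$.** Fix $m$ and $u\ge1$. Each of the three following bounds holds with probability at least $1-e^{-u}$.

First, apply Corollary 1 to the functions $f/\sqrt T$, with $f$ in a countable dense subset of the unit ball of $S_m$. Here $Z=\sqrt T\chi_m$, $b=1$, $v_0\le M$ and $\mathbb EZ^2=\int\Phi_ms\,d\mu/T\le Q_m$. After squaring and using (3.3), we obtain
$$T\chi_m^2\le(1+\varepsilon)^3Q_m+K_1u^2,\qquad K_1=\Big(1+\frac1\varepsilon\Big)\Big(\sqrt{2M}+\frac13+\frac1\varepsilon\Big)^2 .$$

Next, apply (3.2) to the single function $s_m-s$. Here $v_0\le MTB_m$. Since $\|s_m\|_\infty\le\sqrt{\mathbb D_m}\,\|s\|$, we may take $b=M(1+\sqrt{Q_m/\beta})$. By (3.3),
$$2T\bar N(s_m-s)\le2\sqrt{2MTB_mu}+\tfrac23bu\le\varepsilon TB_m+\varepsilon Q_m+K_2u^2,$$
where $K_2=2M/\varepsilon+2M/3+M^2/(9\beta\varepsilon)$.

Finally, apply (3.2) to the single function $-q_m/T$, for which $b=L$ and $v_0\le LQ_m$:
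$$-\bar N(q_m)\le\sqrt{2LQ_mu}+\tfrac13Lu\le\varepsilon Q_m+K_3u^2,\qquad K_3=\frac L{2\varepsilon}+\frac L3 .$$
By (4.6), this implies $T\,\mathrm{pen}(m)\ge c(1-\varepsilon)Q_m-cK_3u^2$.

Let $K=(1+\varepsilon)K_1+K_2+cK_3$. The three bounds and (4.5) show that, with probability at least $1-3e^{-u}$,
$$\Delta_m\le\big[(1+\varepsilon)^4+\varepsilon-c(1-\varepsilon)\big]Q_m-(1-2\varepsilon)TB_m+Ku^2\le Ku^2-\varepsilon\beta D_m .$$
This statement also holds for $0\le u<1$, because then $3e^{-u}>1$.

**3. Summation.** For $t\ge0$ we have obtained
$$\mathbb P(\Delta_m>t)\le3\exp\Big(-\sqrt{\frac{t+\varepsilon\beta D_m}K}\Big)\le3\exp\Big(-\sqrt{\frac t{2K}}-\sqrt{\frac{\varepsilon\beta D_m}{2K}}\Big).$$
We integrate in $t$ and use Assumption 1:
$$\sum_{m\in\mathcal M}\mathbb E(\Delta_m)_+\le12K\Gamma\sum_{D\ge0}(1+D)^R\exp\Big(-\sqrt{\frac{\varepsilon\beta D}{2K}}\Big)=:\varepsilon C' .$$
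The series converges locally uniformly in its parameters, so $C'$ is continuous and depends only on the quantities announced. Dividing (4.7) by $\varepsilon$ and minimizing over $m$ completes the proof. □
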